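# Stationary Points Certify Copies: A Sharp Converse for Ownership Verification of Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose one GNN is stationary wherever another is. Must its embeddings be a transformation of the other's? The CopyCop fingerprint of Nandakumar and Chakrabarti accuses a model on this evidence, but only the opposite implication is known. In general the answer is no. We show that for Gaussian features it is yes, up to an exponentially small error, whenever the victim is *flat*. This covers well-conditioned smooth GNNs of any fixed depth in which no hidden unit has much influence. For every bounded Lipschitz candidate, the distance to the nearest transformation of the victim is at most $1+o(1)$ times the candidate's gradient along the victim's stationary directions, plus that error. The constant 1 is optimal, and the error cannot be removed. The result is a Poincaré inequality on the level sets of a neural network, of the kind that work on nonlinear dimension reduction has had to assume.

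## 1 Introduction

An adversary who steals a GNN can disguise it by passing its embeddings through a map $\phi$. CopyCop [1] looks for a trace that survives this step. A *stationary point* of the victim $M$ is an input together with a direction in which the embedding has zero derivative. By the chain rule, $\phi\circ M$ inherits all such points. CopyCop therefore flags a candidate $Z$ that barely moves at the victim's stationary points.

An accusation needs the converse: *what has been proved about a model that is flagged?* The analysis in [1] postulates that independently trained models do not share the victim's stationary points (Assumptions 3.7 and 3.13 there). It draws no conclusion about the function that a flagged model computes.

There is a real obstacle. Stationary directions are tangent to the victim's *fibers*, the sets of inputs with a common embedding. A candidate can be locally constant on a fiber and still take different values on different pieces of it. For example, $\sqrt{1+x_1^2}$ and $\tanh^3x_1$ have identical stationary points. Yet under Gaussian inputs the second is uncorrelated with every function of the first. Even a connected fiber may have a bottleneck that random queries never visit.

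### 1.1 Our Contributions

We show that the fibers of a flat victim have no significant bottlenecks. Let $f$ be the victim's embedding and $P$ the projection onto its stationary directions. Our main result (Theorem 3.4) is
$$\min_\phi\|Z-\phi\circ f\|_{L^2}\ \le\ (1+C\eta)\,\|\mathrm DZ\,P\|_{L^2}+e^{-T}\sup|Z| .$$
Here $\eta$ is small and $T$ is large when the victim is flat. Nothing is assumed about the candidate's architecture or training. To our knowledge, this is the first converse for stationary-point fingerprints, and the first such inequality with a controlled constant for deep networks.

We deduce a lower bound on CopyCop's score for models far from all transformations of the victim (Corollary 3.5). It needs neither of the two postulates above. We also prove matching lower bounds (Theorem 3.6), and give a sufficient condition for flatness that an owner can check from weight norms and sampled gradients (Theorem 4.1).

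Section 2 reviews earlier work, Section 3 states the certificate, and Section 4 applies it to GNNs. Section 5 concludes. The proofs are in the Appendix.

## 2 Related Work

**Fingerprints:** GrOVe [2] compares embeddings directly, and CREDIT [3] uses their mutual information. CopyCop [1] introduced the stationary-point fingerprint and the score that we study. Bradshaw [4] fingerprints a model by group motions that preserve its output, and checks experimentally that other models do not share them.

**Gradient-based dimension reduction:** For linear $f$ and Gaussian inputs, our inequality holds with constant 1 and no error term. This is the basis of active subspaces [5]. Bigoni et al. [6] introduced the nonlinear version, and theirs is the closest work to ours. Their exact converse assumes connected fibers, and their quantitative bound assumes a uniform Poincaré inequality on the fibers. Features built from diffeomorphisms [7] have connected fibers, but this does not bound the constant. Nouy and Pasco [8, 9] identify control of this constant as a main gap in the theory. We control it for flat maps, whose fibers may be disconnected or singular.

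**Conditioned measures:** The Bakry–Émery criterion [10] gives a Poincaré inequality on a constraint manifold whose weighted curvature is bounded below by a positive constant everywhere [11]. We have such a bound only on most of a fiber. Spectral gaps are known for product measures conditioned on a sum [12]. Curvature and weak Poincaré inequalities [13] have also been studied on loop spaces [14, 15]. Vrabel et al. [16] conjecture that inputs with similar outputs are connected in random networks. Our bounds are quantitative and hold for fixed weights.

**Borrowed tools:** We use Ramer's change of variables [17], the tube computations of Weyl and Federer [18, 19], and the classical localization of Bochner's formula by a cutoff. Measuring nonlinearity by the Hessian's operator norm follows Chatterjee [20]. Bounding that norm by the largest backpropagated gradient follows Liu et al. [21].

## 3 Proposed Certificate

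Fix a graph, a node $i$, and a set $U$ of nodes whose features we perturb. CopyCop takes $U=\{i\}$. The graph, the node, and the features outside $U$ form the *context*. Let $x\in\mathbb R^N$ collect the features on $U$. Write $f(x)\in\mathbb R^d$ and $Z(x)\in\mathbb R^{d'}$ for the victim's and the candidate's embeddings of node $i$. Throughout, $d<N$ and $x$ has the standard Gaussian law $\gamma$.

We write $|\cdot|$ for Euclidean and Frobenius norms, and $f_b=b\cdot f$ for $b\in\mathbb R^d$. Let $J=\mathrm Df$, let $s(x)$ be the $d$-th singular value of $J(x)$, and let $P(x)$ be the orthogonal projection onto $\ker J(x)$.

**Definition 3.1.** The stationary points of the victim are $\mathcal S(M)=\{(x,w):|w|=1,\ J(x)w=0\}$. The set $\mathcal S(Z)$ is defined likewise by directional derivatives. The measure $\mu_M$ draws $x\sim\gamma$ and then a uniform unit vector $w\in\ker J(x)$. The *distance* and *energy* of $Z$ are
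$$\Delta(Z)=\min_{\phi\text{ measurable}}\big(E|Z-\phi(f)|^2\big)^{1/2},\qquad \mathcal E(Z)=E|\mathrm DZ\,P|^2 .$$

The theory in [1] allows any sampling measure on $\mathcal S(M)$, and we use this one. Since $\mathcal E(Z)=E_{\mu_M}[\dim\ker J\cdot|\mathrm DZ\,w|^2]$, the energy is visible to CopyCop's finite-difference queries. The distance is what an accusation is about.

**Assumption 3.2 (Flat victim).** The map $f$ is $C^\infty$ and $K$-Lipschitz, with $K\ge1$. There is a closed set $\Omega$ with $\gamma(\Omega)\ge1/2$ on which $s\ge1$. At all points within distance $\ell$ of $\Omega$, and for all unit $b$,
$$|\mathrm D^2f_b|\le K,\qquad\|\mathrm D^2f_b\|_{\rm op}\le\kappa,\qquad\|\mathrm D^3f_b\|_{\rm op}\le\kappa_3 .$$

We may first multiply $f$ by any invertible matrix, since this changes nothing in Definition 3.1. Flat maps need not be close to linear. For large $N$, the map $2N^{-1/2}\sum_j\cos x_j$ is flat with $\kappa=\kappa_3=2N^{-1/2}$, and it is uncorrelated with every linear function.

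Below, $c$ is a small and $C$ a large positive constant, both depending only on $K$. We call $T$ *admissible* if
$$d+\log N\le T\le c\ell^2\qquad\text{and}\qquad\eta:=\kappa\sqrt T+d\kappa_3\le c .$$

### 3.1 The Perfect Stationarity Case

Lemma 3.6 of [1] shows that transformations of the victim share its stationary points. Our first result is the converse.

**Theorem 3.3.** Let Assumption 3.2 hold and let $T$ be admissible. Suppose $Z$ is Lipschitz and $\mu_M$-almost every stationary point of $M$ is stationary for $Z$. Then there is a measurable $\phi$ with
$$\gamma\big(Z\ne\phi(f)\big)\le2e^{-2T}.$$

### 3.2 General Case

A trained candidate will be only approximately stationary, so we need a stable version.

**Theorem 3.4.** Let Assumption 3.2 hold and let $T$ be admissible. For every $d'$ and every bounded Lipschitz $Z:\mathbb R^N\to\mathbb R^{d'}$,
$$\Delta(Z)\le(1+C\eta)\sqrt{\mathcal E(Z)}+e^{-T}\sup|Z|. \tag{1}$$

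For intuition, most of a typical fiber has weighted curvature close to 1. This is not enough, as two spheres joined by a thin neck show. So we also thicken the fiber into a tube and use the Gaussian Poincaré inequality of the surrounding space. That rules out extremely thin necks, but gives an exponentially large constant. The two facts complement each other. Curvature lets us replace $Z$, at nearly optimal cost, by a function whose energy is small enough to absorb the large constant.

We now turn to CopyCop's score. For a step $\delta>0$, it is
$$\beta_Z=\frac{E_{\mu_M}\,q_Z}{E\,q_Z},\qquad q_Z(x,w)=\frac{|Z(x+\delta w)-Z(x)|}{|Z(x)|},$$
where the denominator uses $x\sim\gamma$ and a uniform unit vector $w\in\mathbb R^N$.

**Corollary 3.5.** In the setting of Theorem 3.4, let $Z$ be nonconstant and twice differentiable, with $0<\underline\alpha\le|Z|\le\overline\alpha$, $|\mathrm DZ|\le L_1$ and $\|\mathrm D^2Z\|_{\rm op}\le L_2$. Put $\Gamma_Z=(\Delta(Z)-\overline\alpha e^{-T})_+^2/(2L_1^2)$. Then
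$$\mu_M\big(\mathcal S(M)\setminus\mathcal S(Z)\big)\ge\Gamma_Z,\qquad\beta_Z\ge\frac{\underline\alpha}{\overline\alpha}\Big(\Gamma_Z-\frac{\delta\sqrt N L_2}{L_1}\Big).$$

The first bound has the form of Assumption 3.7 of [1], and the second has the form of Lemma 3.14 there. Both now follow from the candidate's distance to the victim, however the candidate was produced.

The next result shows that little in (1) can be improved. Its constants are absolute.

**Theorem 3.6.**

(a) For each $\kappa\le1$, there is a flat victim with $d=1$, $N=K=2$, $\ell=\infty$ and $\kappa_3\le\kappa^2$, and a smooth $Z$ with $|Z|\le1$, such that $\mathcal S(M)\subseteq\mathcal S(Z)$ but $\gamma(|Z-\phi(f)|\ge1/2)\ge e^{-21/\kappa^2}$ for every $\phi$.

(b) For each large $N$, there is a flat victim with $d=1$, $K=O(1)$, $\kappa\asymp1/\ell\asymp N^{-1/2}$ and $\kappa_3\asymp1/N$ with the following property. For every $T\in[C'\log N,N]$, inequality (1) fails if $1+C\eta$ is replaced by $1+c'\kappa\sqrt T$.

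So the largest exponent $T\asymp\kappa^{-2}$, the leading constant 1, and the order of the correction $\kappa\sqrt T$ are all optimal. We do not know whether the term $d\kappa_3$ is needed.

**Choosing the probed nodes:** The map $\phi$ depends on the context, and this is unavoidable. When $U=\{i\}$, adding any function of the other nodes' features to an embedding leaves its stationary points unchanged. Thus CopyCop's probe certifies that $Z$ is close to a function of the victim's embedding *and the other nodes' features*. If we probe all nodes jointly, transformations of the victim still pass, and $\phi$ depends only on the graph and on $i$.

**Other feature distributions:** Any nondegenerate Gaussian reduces to $\gamma$ by whitening. If the feature density is within a factor $B$ of the Gaussian density, then (1) holds with its right side multiplied by $B$. Indeed, $\Delta^2$ and $\mathcal E$ each change by at most a factor $B$.

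## 4 Examples

In a fixed context, GCN, GIN, mean GraphSage, ARMA and MixHop networks with a linear last layer all have the form
$$z^l=a^l+W_{l0}\,x+\sum_{1\le k<l}W_{lk}\,\sigma(z^k)\quad(1\le l\le L+1),\qquad f=z^{L+1}. \tag{2}$$
The matrices include the graph operators, and the biases $a^l$ include the context. The *influence* of a hidden unit at $x$ is the norm of the derivative of $f$ with respect to that unit's output.

**Theorem 4.1.** In (2), let $\sigma$ be smooth, and let $|\sigma'|,|\sigma''|,|\sigma'''|$ and all $\|W_{lk}\|_{\rm op}$ be at most $B$. Suppose that with probability at least $1/2$, we have $s(x)\ge1$ and all influences are at most $\tau$. Then Assumption 3.2 holds for every $\ell\ge1$, with $K=O(1)$ and $\kappa=\kappa_3=O(\tau\ell)$. Consequently, (1) holds with
$$\eta=O\big(\tau(T+d\sqrt T)\big)$$
whenever $T\ge d+\log N$ and this quantity is small enough. The constants depend only on $B$ and $L$.

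The weights need not be random. For fixed $d$ and $\tau\log N\to0$, the constant in (1) tends to 1 while the error term is smaller than any power of $\tau$.

**Wide layers:** Take a two-layer GCN on a graph of bounded degree, with $U=\{i\}$ and hidden width $n_1\in[d,N]$. Its Jacobian is $W_2SW_1$, where $S$ is diagonal with entries at least $(\hat A^2)_{ii}\inf\sigma'$ and $\hat A$ is the normalized adjacency matrix. Suppose $\sigma'$ and the singular values of $W_1,W_2$ lie between positive constants. After a constant rescaling, $s\ge1$ everywhere. If the columns of $W_2$ have comparable norms, then $\tau=O(\sqrt{d/n_1})$.

**Large neighborhoods:** Let the embedding be $\frac1n\sum_{j\in U}g(x_j)$ over $n$ neighbors. Here $g$ is any fixed network with an activation as above, such that no nonzero linear combination of its outputs is constant. Then $E[\mathrm Dg\,\mathrm Dg^\top]\succ0$. Rescale by a constant times $\sqrt n$. For large $n$, the law of large numbers gives $s\ge1$ with probability at least $1/2$. The higher derivatives are block diagonal, so $K=O(1)$, $\ell=\infty$ and $\kappa,\kappa_3=O(n^{-1/2})$. Aggregation alone therefore makes the victim flat, and $T$ can be of order $n$.

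**Large embeddings:** Let $f(x)=\sqrt NF(x/\sqrt N)$, where $F$ is smooth and its first three derivatives have operator norm at most $K$. Suppose $s\ge1$ with probability at least $1/2$. Then $\kappa=K/\sqrt N$ and $\kappa_3=K/N$, so both $d$ and $T$ can be proportional to $N$.

## 5 Conclusions

For a flat victim, approximate stationarity certifies that a candidate is approximately a function of the victim's embedding. The constant is asymptotically the same as for a linear victim.

The certificate concerns the function computed, and cannot show how the candidate came to compute it. The map $\phi$ is only guaranteed to be measurable. We have not optimized constants or measured flatness on trained models. Extending the result to ReLU victims and to discrete features remains open.

## A Remarks and Proofs

**Standard facts:** We use three Gaussian inequalities [10]:

- $E|g-Eg|^2\le E|\mathrm Dg|^2$ for Lipschitz $g$.
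- $\gamma(h\ge Eh+t)\le e^{-t^2/2}$ for real 1-Lipschitz $h$.
- $\gamma(\operatorname{dist}(\cdot,\Omega)\ge t)\le e^{-t^2/2}$ when $\gamma(\Omega)\ge1/2$.

We also use that, for symmetric $S$ with $\|S\|_{\rm op}\le1/2$,
$$|\log\det(I+S)-\operatorname{tr}S|\le|S|^2. \tag{3}$$

**Constants:** Put $r=A\sqrt T$ and $R=A^2\sqrt T$. The number $A\ge32K$ depends only on $K$ and is fixed at the end of the proof of Theorem 3.4. Until then, the constants $C$ do not depend on $A$. We choose $c$ after $A$, so that
$$5R\le\ell,\qquad\kappa R\le1/(10K^2),\qquad\kappa_3\le1 .$$
In particular $d\kappa\le R$. Within distance $5R$ of $\Omega$, the derivative bounds hold and $s\ge1-5\kappa R\ge1/2$. There we write $Q=JJ^\top$ and $J^+=J^\top Q^{-1}$, so $\|J^+\|_{\rm op}\le2$.

The Poincaré inequality gives $E|f-Ef|\le K\sqrt d\le r/32$. With $\lambda=1/(2048K^2)$, concentration then gives
$$\gamma(|f-Ef|\ge r/16)\le e^{-\lambda r^2}. \tag{4}$$
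Comparison with a Gaussian integral shows that a ball of radius $t$ in $\mathbb R^d$ has volume at most
$$(2\pi/\lambda)^{d/2}e^{\lambda t^2/2}. \tag{5}$$

**The good set:** Define $\Lambda:\mathbb R^N\to\mathbb R^d$ and $\Theta:\mathbb R^N\to\mathbb R$ by
$$b\cdot\Lambda(x)=\operatorname{tr}\mathrm D^2f_b(x)-b\cdot J(x)x,\qquad\Theta(x)=\frac1R\max\big\{\operatorname{dist}(x,\Omega),\ |\Lambda(x)|,\ |x|-\sqrt N\big\}.$$

**Lemma A.1.** $\gamma(\Theta\ge1)\le e^{-R^2/(48K^2)}$.

*Proof.* Let $O=\{\operatorname{dist}(\cdot,\Omega)<R\}$ and $\theta=\min\{1,(2-\operatorname{dist}(\cdot,\Omega)/R)_+\}$. Take $|b|=R/(6K^2)$. The field $\theta J^\top b$ has Lipschitz constant at most $\kappa|b|+K|b|/R\le1/2$. Hence $x\mapsto x+\theta J^\top b$ is injective.

The image of $O$ has Gaussian measure at most 1, and $\theta=1$ on $O$. Changing variables,
$$\int_O\det(I+\mathrm D^2f_b)\,e^{-b\cdot Jx-|J^\top b|^2/2}\,d\gamma\le1 .$$
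By (3), $\int_Oe^{b\cdot\Lambda}d\gamma\le e^{3K^2|b|^2/2}$. Markov's inequality gives, for every unit vector $v\in\mathbb R^d$,
$$\gamma(O\cap\{v\cdot\Lambda\ge R/2\})\le e^{-R^2/(24K^2)}.$$
Take a union bound over a $1/2$-net of at most $5^d$ unit vectors, and add the events $O^c$ and $|x|\ge\sqrt N+R$. This gives $\gamma(\Theta\ge1)\le5^de^{-R^2/(24K^2)}+2e^{-R^2/2}$. The claim follows because $R^2\ge A^4d$. ∎

On $\{\Theta<4\}$ we have $\|\mathrm D\Lambda\|_{\rm op}\le N\kappa_3+\kappa|x|+K\le CN$. So the cutoffs
$$\chi=\min\{1,(3-\Theta)_+\},\qquad\psi=\min\{1,(\Theta-1)_+\}$$
are $CN$-Lipschitz.

**Fibers:** Let $\Sigma=\Sigma_y=\{f=y,\ s>0\}$, a smooth submanifold of $\mathbb R^N$. Equip it with the measure
$$d\gamma_y=(2\pi)^{-N/2}e^{-V}d\mathrm{vol},\qquad V=\tfrac12|x|^2+F,\qquad F=\tfrac12\log\det Q .$$
The coarea formula states that $\gamma=\int\gamma_y\,dy$ on $\{s>0\}$. Put $p(y)=\gamma_y(\Sigma)$ and $m(y)=\gamma_y(\Theta\ge1)$. Then
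$$\int p\,dy\le1,\qquad\int m\,dy\le e^{-R^2/(48K^2)}. \tag{6}$$

In the next three lemmas, fix $y$ with $p(y)<\infty$. The symbol $\nabla$ denotes the intrinsic derivative on $\Sigma$, and $\|\cdot\|$ the norm of $L^2(\gamma_y)$. The function $\chi$ has compact support in $\Sigma$, because $\{\Theta\le3\}$ is compact and $s\ge1/2$ there. Also
$$\chi+\psi\ge1,\qquad|\nabla\chi|\le CN\psi,\qquad\|\psi\|^2\le m,\qquad\|\nabla\psi\|\le CN\sqrt m. \tag{7}$$

**Lemma A.2 (Curvature).** On $\Sigma\cap\{\Theta\le3\}$, we have $\operatorname{Ric}+\nabla^2V\ge\rho:=1-C(\kappa R+d\kappa_3)$.

*Proof.* The second fundamental form is $\mathrm{II}(v,w)=-J^+\mathrm D^2f[v,w]$. Let $(e_a)$ be an orthonormal tangent basis and $H=\sum_a\mathrm{II}(e_a,e_a)$. For a unit tangent vector $v$, the Gauss equation and the formula for the Hessian of a restriction give
$$(\operatorname{Ric}+\nabla^2V)(v,v)=1+\langle H+x+\mathrm DF,\ \mathrm{II}(v,v)\rangle-\sum_a|\mathrm{II}(v,e_a)|^2+\mathrm D^2F[v,v].$$

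The map $\mathrm{II}(v,\cdot)$ has rank at most $d$ and norm at most $2\kappa$. So $|\mathrm{II}(v,v)|\le2\kappa$, and the sum is at most $4d\kappa^2$.

Let $(n_k)_{k\le d}$ be an orthonormal normal basis. The normal part of $x$ is $J^+Jx$, so the normal part of $H+x$ is
$$-J^+\Big(\Lambda-\sum_k\mathrm D^2f[n_k,n_k]\Big).$$
Its norm is at most $6R+2d\kappa$.

Let dots denote derivatives along a unit-speed line in $\mathbb R^N$. Then $\dot F=\operatorname{tr}(\dot JJ^+)$, so $|\mathrm DF|\le2d\kappa$. Moreover,
$$2\ddot F=\operatorname{tr}(Q^{-1}\ddot Q)-\operatorname{tr}\big((Q^{-1}\dot Q)^2\big).$$
Since $\|\dot Q\|_{\rm op}\le2K\kappa$ and $\|\ddot Q\|_{\rm op}\le2K\kappa_3+2\kappa^2$, we get $|\ddot F|\le Cd(\kappa_3+\kappa^2)$. Combine these bounds using $d\kappa\le R$. ∎

We take $c$ small enough that $\rho\ge1/2$.

**Lemma A.3 (Smoothing).** Let $Z$ be smooth and Lipschitz with $|Z|\le1$, and let $0<\alpha\le1$. There is a smooth $u:\Sigma\to\mathbb R^{d'}$ with $|u|\le1$ such that
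$$\|\nabla u\|^2\le\alpha p,\qquad\|Z-u\|\le\rho^{-1/2}\|\nabla Z\|+CN^2\sqrt m/\alpha .$$

*Proof.* Let $u$ be the unique minimizer of $\alpha\|Z-u\|^2+\|\nabla u\|^2$ over the Hilbert space $W^{1,2}(\gamma_y)$. Projecting values onto the unit ball increases neither term, so $|u|\le1$. Comparison with the zero function gives the first bound. The Euler–Lagrange equation is
$$\int\nabla u\cdot\nabla g\,d\gamma_y=\alpha\int(Z-u)\cdot g\,d\gamma_y\qquad(g\in W^{1,2}). \tag{8}$$
Thus $-\mathcal Lu=\alpha(Z-u)$, where $\mathcal L=\operatorname{div}\nabla-\nabla V\cdot\nabla$. Interior elliptic regularity shows that $u$ is smooth.

Taking $g=\psi^2u$ in (8) gives $\|\psi\nabla u\|^2\le2m+2\|\psi\nabla u\|\,\|\nabla\psi\|$. By (7),
$$\|\psi\nabla u\|\le CN\sqrt m. \tag{9}$$

For each coordinate $h$ of $u$, Bochner's formula [10] reads
$$\tfrac12\mathcal L|\nabla h|^2=|\nabla^2h|^2+(\operatorname{Ric}+\nabla^2V)(\nabla h,\nabla h)+\nabla h\cdot\nabla\mathcal Lh .$$
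Multiply by $\chi^2$ and integrate by parts, which is valid because $\chi$ is Lipschitz with compact support. The left side becomes
$$-2\int\chi\,\nabla^2h(\nabla h,\nabla\chi)\,d\gamma_y\le\|\chi\nabla^2h\|^2+\big\||\nabla\chi|\nabla h\big\|^2 .$$
The last term on the right becomes $-\|\chi\mathcal Lh\|^2-2\int\chi\,\mathcal Lh\,\nabla\chi\cdot\nabla h\,d\gamma_y$. Lemma A.2 and Cauchy–Schwarz therefore give
$$\rho\|\chi\nabla h\|^2\le\big(\|\mathcal Lh\|+\big\||\nabla\chi|\nabla h\big\|\big)^2 .$$

Sum over coordinates and use (7). We get $\sqrt\rho\,\|\chi\nabla u\|\le\alpha\|Z-u\|+CN\|\psi\nabla u\|$. Since $\chi+\psi\ge1$, (9) yields
$$\|\nabla u\|\le\rho^{-1/2}\alpha\big(\|Z-u\|+\varepsilon\big),\qquad\varepsilon=CN^2\sqrt m/\alpha .$$

Finally, taking $g=Z-u$ in (8) gives $\alpha\|Z-u\|^2\le\|\nabla u\|\,\|\nabla Z\|$. So $t=\|Z-u\|$ and $a=\rho^{-1/2}\|\nabla Z\|$ satisfy $t^2\le a(t+\varepsilon)$. This forces $t\le a+\varepsilon$. ∎

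**Lemma A.4 (A crude inequality).** There is $C_0=C_0(K)$ with the following property. If $|y-Ef|\le r/16$ and $u:\Sigma\to\mathbb R^{d'}$ is smooth with $|u|\le1$, then
$$\min_{a\in\mathbb R^{d'}}\|u-a\|^2\le e^{C_0rR}\big(\|\nabla u\|^2+m\big)+e^{C_0d-\lambda r^2}.$$

*Proof.* For $z\in\Sigma\cap\{\Theta<4\}$ and $|b|<3r$, set $\Phi(z,b)=z+J(z)^\top b$. Every segment used below starts at such a $z$ and has length at most $6Kr\le R$. So the derivative bounds hold along it.

*The map $\Phi$ is a diffeomorphism onto an open set.* Suppose $\Phi(z,b)=\Phi(z',b')$. Since $f(z)=f(z')$, Taylor's theorem bounds both $|J(z)(z-z')|$ and $|J(z')(z-z')|$ by $\kappa|z-z'|^2/2$. Hence
$$|z-z'|^2=\langle z-z',\ J(z')^\top b'-J(z)^\top b\rangle\le3\kappa r|z-z'|^2 .$$
As $3\kappa r\le1/2$, we get $z=z'$, and then $b=b'$.

Differentiating $x=\Phi(z,b)$ gives $\dot x=(I+\mathrm D^2f_b)\dot z+J^\top\dot b$. The tangential part of this vector is $(I+S_b)\dot z$, where $S_b$ is the compression of $\mathrm D^2f_b(z)$ to the tangent space. Since $\|\mathrm D^2f_b\|_{\rm op}\le1/2$ and $s\ge1/2$, the differential is invertible, with
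$$|\dot z|\le2|\dot x|,\qquad|\dot b|\le8|\dot x|. \tag{10}$$

*The density in these coordinates.* The differential is block triangular, with Jacobian $\sqrt{\det Q}\,\det(I+S_b)$. So $\gamma$ pulls back to $\varrho(z,b)\,d\gamma_y(z)\,db$, where
$$\varrho=\det Q\cdot\det(I+S_b)\cdot e^{-b\cdot Jz-|J^\top b|^2/2}.$$
We have $4^{-d}\le\det Q\le K^{2d}$ and $|\operatorname{tr}S_b-\operatorname{tr}\mathrm D^2f_b|\le d\kappa|b|\le d$. Thus (3) gives
$$|\log\varrho(z,b)-b\cdot\Lambda(z)|\le C(d+|b|^2).$$
It follows that
$$\int_{[-1,1]^d}\varrho\,db\ge e^{-Cd},\qquad\int_{|b|\le2r}\varrho\,db\le e^{CrR}. \tag{11}$$
The first bound uses Jensen's inequality and the symmetry of the cube. The second uses (5), $|\Lambda|\le4R$ and $d\le r^2\le rR$.

*Extending $u$.* Let $\zeta(b)=\min\{1,(2-|b|/r)_+\}$. Define $g(\Phi(z,b))=u(z)\chi(z)\zeta(b)$, and $g=0$ outside the image of $\Phi$. The support of $g$ is a compact subset of that image, so $g$ is Lipschitz on $\mathbb R^N$. By (10), almost everywhere on this support,
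$$|\mathrm Dg|\le2|\nabla u|(z)+2|\nabla\chi|(z)+8\cdot\mathbf 1\{r\le|b|\le2r\}.$$

If $r\le|b|\le2r$, Taylor's theorem gives
$$|f(\Phi(z,b))-y|\ge|Qb|-\kappa K^2|b|^2/2\ge|b|/4-|b|/8\ge r/8 .$$
Such points satisfy $|f-Ef|\ge r/16$, so by (4) they have Gaussian measure at most $e^{-\lambda r^2}$.

Put $a=Eg$, so that $|a|\le1$. We have $g=u(z)$ when $\Theta(z)\le2$ and $b\in[-1,1]^d$. The Gaussian Poincaré inequality, (7) and (11) now give
$$e^{-Cd}\int_{\Theta\le2}|u-a|^2d\gamma_y\le E|g-a|^2\le Ce^{CrR}\big(\|\nabla u\|^2+N^2m\big)+Ce^{-\lambda r^2}.$$
The set $\{\Theta>2\}$ contributes at most $4m$ to $\|u-a\|^2$. Since $N\le e^T\le e^{rR}$, the lemma follows. ∎

**Proof of Theorem 3.4.** Scale so that $|Z|\le1$. Mollifications of $Z$ converge uniformly, and their derivatives converge boundedly almost everywhere. So we may assume that $Z$ is smooth.

Let $Y$ be the ball $|y-Ef|\le r/16$. For almost every $y\in Y$, apply Lemma A.3 with $\alpha=e^{-(C_0+1)rR}$, and apply Lemma A.4 to the resulting $u$. This gives
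$$\min_a\|Z-a\|\le\rho^{-1/2}\|\nabla Z\|+\varepsilon(y),$$
where
$$\varepsilon(y)^2=e^{CrR}m(y)+2e^{-rR}p(y)+e^{Cd-\lambda r^2}.$$
By (5) and (6),
$$\int_Y\varepsilon^2\,dy\le e^{CrR-R^2/(48K^2)}+2e^{-rR}+e^{Cd-\lambda r^2/2}. \tag{12}$$

Let $\phi(y)$ be the $\gamma_y$-mean of $Z$, or $0$ where this is undefined. It attains the minimum above. On $\Sigma$ we have $|\nabla Z|=|\mathrm DZ\,P|$, so $\int\|\nabla Z\|^2dy\le\mathcal E(Z)$. Minkowski's inequality gives
$$\Delta(Z)\le\rho^{-1/2}\sqrt{\mathcal E(Z)}+\Big(\int_Y\varepsilon^2dy\Big)^{1/2}+2\,\gamma(s=0\text{ or }f\notin Y)^{1/2}.$$
By Lemma A.1 and (4), the last probability is at most $e^{-R^2/(48K^2)}+e^{-\lambda r^2}$.

Recall that $1\le d\le T$, $r^2=A^2T$, $rR=A^3T$ and $R^2=A^4T$. By (12), we can fix $A=A(K)$ so large that the last two terms total at most $e^{-T}$. With $A$ fixed, $\rho^{-1/2}\le1+C\eta$. ∎

**Proof of Theorem 3.3.** The map $Z$ is differentiable almost everywhere. Where $\mathrm DZ\,P\ne0$, almost no direction in $\ker J$ is stationary for $Z$. So the hypothesis gives $\mathrm DZ\,P=0$ almost everywhere. For every $\omega\in\mathbb R^{d'}$, the map $Z_\omega=(\cos\omega\cdot Z,\ \sin\omega\cdot Z)$ then has zero energy.

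Let $x,x'\sim\gamma$ have the same value of $f$ and be conditionally independent given that value. By Theorem 3.4,
$$E\big[1-\cos\omega\cdot(Z(x)-Z(x'))\big]=\Delta(Z_\omega)^2\le e^{-2T}.$$
Average over $\omega\sim N(0,tI)$ and let $t\to\infty$. This gives $\Pr(Z(x)\ne Z(x'))\le e^{-2T}$.

Let $\phi(y)$ be the coordinatewise lower median of $Z$ given $f=y$. Let $\pi$ be the largest mass of an atom of this conditional law, or $0$ if it has none. The conditional probability that $Z(x)\ne Z(x')$ is at least $1-\pi$. If $\pi>1/2$, then $\phi(y)$ is that atom. So in all cases the conditional probability that $Z\ne\phi(y)$ is at most $2(1-\pi)$. Integrate over $y$. ∎

**Proof of Corollary 3.5.** Take $c$ so small that $(1+C\eta)^2\le3/2$. Theorem 3.4 gives $\mathcal E(Z)/L_1^2\ge\frac43\Gamma_Z$. The first claim follows from
$$\mu_M(\mathcal S(M)\setminus\mathcal S(Z))=\gamma(\mathrm DZ\,P\ne0)\ge\mathcal E(Z)/L_1^2 .$$

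For a matrix $S$ and a standard Gaussian vector $\xi$, the singular value decomposition and concavity of the square root give $E|S\xi|\ge\sqrt{2/\pi}\,|S|$. Apply this on $\ker J$, where $\xi=|\xi|w$ with independent factors and $E|\xi|\le\sqrt N$. We obtain
$$E_{\mu_M}|\mathrm DZ\,w|\ge\sqrt{\tfrac2{\pi N}}\,E|\mathrm DZ\,P|\ge\sqrt{\tfrac2{\pi N}}\,\frac{\mathcal E(Z)}{L_1}\ge\frac{\Gamma_ZL_1}{\sqrt N}.$$
For a uniform direction in $\mathbb R^N$, we have $E|\mathrm DZ\,w|\le L_1/\sqrt N$.

Put $h=\delta\sqrt NL_2/(2L_1)$. Taylor's theorem gives
$$\beta_Z\ge\frac{\underline\alpha}{\overline\alpha}\cdot\frac{\Gamma_Z-h}{1+h}\ge\frac{\underline\alpha}{\overline\alpha}(\Gamma_Z-2h),$$
where the last step uses $\Gamma_Z\le1$. ∎

**Proof of Theorem 3.6.** (a) Take $f=(4/\kappa)\sin(\kappa x_1/2)$, $\Omega=\{|x_1|\le2\}$ and $Z=\cos^3(\kappa x_1/2)$. Differentiation verifies flatness. It also shows that $\mathrm DZ$ is a multiple of $\mathrm Df$ at every point, so $\mathcal S(M)\subseteq\mathcal S(Z)$.

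The reflection $x_1\mapsto2\pi/\kappa-x_1$ preserves $f$ and negates $Z$. For $x_1\in[0,1]$ we have $Z>1/2$. So any $\phi$ errs by at least $1/2$ at $x_1$ or at its reflection. The one-dimensional Gaussian density at both points is at least $e^{-21/\kappa^2}$.

(b) Take $f=2\sqrt{1+|x|^2}$, $\Omega=\{|x|\ge\sqrt N/2\}$ and $\ell=\sqrt N/4$. The $k$-th derivative of $f$ has operator norm $O(|x|^{1-k})$, which gives the stated parameters.

For $1\le t\le\sqrt N$, let $Z=\zeta(|x|)\,x/|x|$. Here $\zeta$ is $0$ up to $\sqrt N+t$, is $1$ beyond $\sqrt N+2t$, and is linear in between. The fibers are spheres, so $E[Z\mid f]=0$ and $|\mathrm DZ\,P|^2=(N-1)\zeta^2/|x|^2$. Hence
$$\Delta(Z)\ge(1+t/\sqrt N)\sqrt{\mathcal E(Z)},\qquad\Delta(Z)^2\ge\gamma(|x|\ge\sqrt N+2t).$$
The centered Gaussian with standard deviation $1+6t/\sqrt N$ gives the last event probability at least $1/2$. Its relative entropy with respect to $\gamma$ is at most $36t^2$. The entropy inequality therefore gives $\Delta(Z)^2\ge e^{-72t^2}/4\ge e^{-81t^2}$.

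Choose $t=\sqrt T/9$. Then
$$\Delta(Z)-\Big(1+\frac t{2\sqrt N}\Big)\sqrt{\mathcal E(Z)}\ \ge\ \frac{t}{4\sqrt N}\,e^{-T/2}\ >\ e^{-T}$$
once $T\ge C'\log N$. ∎

**Proof of Theorem 4.1.** Here constants depend only on $B$ and $L$. Fix a unit vector $b$. Let $g^l$ be the gradient of $f_b$ with respect to the outputs of layer $l$, so that
$$g^l=W_{L+1,l}^\top b+\sum_{l<k\le L}W_{kl}^\top\big(\sigma'(z^k)\odot g^k\big). \tag{13}$$
Let dots denote derivatives along a unit direction $v$. Induction on the layers, using $|u\odot u'|\le|u||u'|$, bounds $|g^l|$, $|\dot z^l|$ and $|\ddot z^l|$ by $C$. In particular, $f$ is $C$-Lipschitz.

With products taken entrywise, the chain rule gives
$$\mathrm D^2f_b=\sum_{l\le L}(\mathrm Dz^l)^\top\operatorname{diag}\big(g^l\sigma''(z^l)\big)\,\mathrm Dz^l,$$
$$\mathrm D^3f_b[v,v,v]=\sum_{l\le L}\big\langle g^l,\ \sigma'''(z^l)(\dot z^l)^3+3\sigma''(z^l)\dot z^l\ddot z^l\big\rangle .$$
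Thus $|\mathrm D^2f_b|\le C$. Both operator norms are at most $C\max_l\|g^l\|_\infty$, where we use polarization for the third derivative.

Let $\Omega$ be the closed set on which the hypothesis holds. For $x\in\Omega$ we have $\|g^l(x)\|_\infty\le\tau$. For any $x'$, subtracting (13) at the two points gives
$$|g^l(x')-g^l(x)|\le C\sum_{l<k\le L}\big(|g^k(x')-g^k(x)|+\tau|x'-x|\big).$$
Downward induction yields $|g^l(x')-g^l(x)|\le C\tau|x'-x|$. So $\|g^l\|_\infty\le C\tau\ell$ within distance $\ell\ge1$ of $\Omega$, which proves flatness. The bound on $\eta$ follows by taking $\ell=\sqrt{T/c}$. ∎
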